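# Out-of-support Extension for Latent Position Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The out-of-sample extension of a spectral embedding places new vertices using their edges to an observed graph. We ask how far from that graph the new vertices may lie. The link function is an unknown positive definite kernel, two new vertices have latent positions outside the support of the in-sample distribution, and we want the probability that they are adjacent. We construct a confidence interval that is valid for every such kernel, every pair of positions and every sample size. For analytic kernels and regular in-sample distributions, no valid interval is shorter by more than a subpolynomial factor. For inverse multiquadric kernels the optimal rate is given by a harmonic measure. For the Gaussian kernel and degrees of order $D$ there is a sharp horizon at squared distance $\log D/\log\log D$. Inside it our interval shrinks to a point, and outside it every valid interval is uninformative. The usual extension reaches exactly half this squared distance.

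## 1 Introduction

A latent position graph is generated from
$$X_1,\dots,X_n\overset{\mathrm{i.i.d.}}{\sim}F$$
by joining $i$ and $j$ with probability $\rho\kappa(X_i,X_j)$, where $\kappa$ is a positive definite kernel. Only the adjacency matrix $\mathbf A$ is observed. Its spectral embedding into $\mathbb R^d$ is $\mathbf Z=\mathbf U\,\mathrm{diag}(\mu_1,\dots,\mu_d)^{1/2}$, formed from the $d$ largest eigenvalues and their eigenvectors. Tang, Park and Priebe (2013) embed a new vertex with latent position $x$ and edge vector $\xi_x\in\{0,1\}^n$ at
$$T_n(x)=\mathbf Z^\dagger\xi_x .$$
They prove that, after scaling and rotation, this is close to the first $d$ Mercer coordinates of $x$.

Suppose now that the new vertices belong to another population. This happens in the last experiment of that paper: the in-sample vertices are donors, the out-of-sample vertices are charities, and links between charities are unobserved. The natural estimate of a missing link probability is $\langle T_n(x),T_n(y)\rangle$. But Mercer's expansion is guaranteed only on the support of $F$. Can $\kappa(x,y)$ be learned when $x$ and $y$ both lie outside the support? And can the data tell us whether the extrapolation has succeeded?

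Algorithm 1 answers both questions. It merges the in-sample vertices into a few cells, applies the out-of-sample extension to the merged graph, and computes an error bound from the lengths of the embedded vectors.

> **Algorithm 1: Confidence interval for an out-of-sample link**
>
> **Input:** $\mathbf A$, $\xi_x$, $\xi_y$, $\rho$, a level $\alpha$, and an integer $1\le L\le m=\lfloor n/2\rfloor$.
>
> **Output:** An interval for $\kappa(x,y)$.
>
> *Step 1.* Let $J=\{1,\dots,m\}$ and $I=\{m+1,\dots,2m\}$. Embed $\mathbf A_{I,I}$ using its eigenvalues above $(m\rho)^{3/4}$. Let $Y_i$, $i\in J$, be the out-of-sample extensions of the vertices in $J$.
>
> *Step 2.* Set $c(i)=i$ for $i\le L$. For other $i\in J$, let $c(i)$ minimize $\|Y_i-Y_c\|$ over $c\le L$. Let $\mathbf Q\in\mathbb R^{m\times L}$ have as columns the indicators of the cells $\{i:c(i)=c\}$, scaled to unit length.
>
> *Step 3.* For $z\in\{x,y\}$ put
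> $$\mathbf M=\frac{\mathbf Q^T\mathbf A_{J,J}\mathbf Q}{m\rho},\qquad b_z=\frac{\mathbf Q^T(\xi_z)_J}{\rho\sqrt m},\qquad \delta=\frac{4L}{\alpha m\rho}.$$
>
> *Step 4.* For each $d$ from $0$ to the number of positive eigenvalues of $\mathbf M$, let $\mathbf Z_d$ be the spectral embedding of $\mathbf M$. Compute $t_z=\mathbf Z_d^\dagger b_z$, $s_z=\sqrt\delta\,\|(\mathbf Z_d^\dagger)^Tt_z\|$ and
> $$R_z=\max\{0,(1+s_z)^2-\|t_z\|^2\},\qquad \Delta_d=\sqrt{R_xR_y}+s_x+s_y+s_xs_y .$$
>
> *Step 5.* Return $\langle t_x,t_y\rangle\pm\Delta_d$ for a $d$ minimizing $\Delta_d$.

The subsequent theory of graph embedding stays inside the support. Levin et al. (2021) prove limit theorems for out-of-sample extensions with a kernel of finite rank and $x\in\operatorname{supp}F$. Tang and Cape (2025) allow infinite rank and growing $d$, and bound the errors of estimated link probabilities between in-sample vertices. In matrix completion, Cai, Cai and Zhang (2016) recover a missing block of a nearly low-rank matrix. The closest result is that of Simchowitz, Gupta and Zhang (2023), who allow gradual spectral decay. They assume that the feature covariance of the new population is dominated by a multiple of the old one. In the notation of §2, this forces the average of $\omega_x$ over the new population to be at most a multiple of its in-sample average. We assume no relation between the populations.

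Several of our ingredients have precedents. Step 4 is a noisy form of the Schur complement bound for positive definite completions (Kadane, 1978; Waghmare and Panaretos, 2023). Grouping vertices and averaging edges is common in graphon estimation (Airoldi, Costa and Chan, 2013). Descary and Panaretos (2019) use analyticity to identify a covariance from fragments. Power laws for continuing a single function from a known set are well studied (Demanet and Townsend, 2019; Trefethen, 2020), and Grabovsky and Hovsepyan (2020) express them through resolvents in reproducing kernel spaces. In our problem the kernel, the set and the target points are all unknown.

We determine the shortest attainable length of a valid interval, model by model, and show that Algorithm 1 attains it up to a subpolynomial factor. Merging matters for the following reason. At degree scale $D$, the spectrum of $\mathbf A$ resolves kernel eigenvalues down to $D^{-1/2}$. Extrapolation depends on smaller ones, and the merged graph resolves them down to $D^{-1+o(1)}$.

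Section 2 sets up the model and §3 states the general results. In §4 we evaluate them for specific kernels, and §5 discusses their limits. The main proofs are in Appendix A.

## 2 Framework

Let $\mathcal X$ be a metric space, $\kappa:\mathcal X^2\to[0,1]$ a continuous positive definite kernel, and $F$ a probability measure with compact support $S$. The sparsity factor $\rho=\rho_n\in(0,1]$ is known, and $D=n\rho\ge\log n$. Two new vertices have positions $x,y\in\mathcal X$, which may coincide. Given the $X_i$, the edges of $\mathbf A$ and the entries of $\xi_x,\xi_y$ are independent, and $(\xi_z)_i$ is Bernoulli with mean $\rho\kappa(z,X_i)$. The matrix $\mathbf A$ is hollow.

Fix $\alpha\in(0,1/3)$. An interval computed from $(\mathbf A,\xi_x,\xi_y)$ is *honest* if it contains $\kappa(x,y)$ with probability at least $1-\alpha$ for every $(\mathcal X,F,\kappa,x,y)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, with feature map $\Phi(x)=\kappa(\cdot,x)$. Write $\|f\|$ for the norm of $\mathcal H$ and $\|f\|_2$ for that of $L^2(F)$. The operator $\Sigma=\int\Phi\otimes\Phi\,dF$ satisfies $\langle f,\Sigma f\rangle=\|f\|_2^2$ and $\operatorname{tr}\Sigma\le1$. Let $N(t)\le 1/t$ be the number of its eigenvalues above $t$. For $g\in\mathcal H$ and $\tau>0$ put
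$$\omega_g(\tau)=\tau\langle g,(\Sigma+\tau)^{-1}g\rangle,\qquad \omega_x=\omega_{\Phi(x)},\qquad w_x=\omega_x+1-\kappa(x,x).$$
By Cauchy–Schwarz,
$$\omega_x(\tau)=\sup\{f(x)^2:\ \|f\|_2^2+\tau\|f\|^2\le\tau\}.\tag{1}$$
As $\tau\downarrow0$, $\omega_x(\tau)$ decreases to the squared distance from $\Phi(x)$ to the span of $\Phi(S)$. Moreover $\tau/(1+\tau)\le w_x(\tau)\le1$, and $w_x(\tau)/\tau$ is non-increasing. Our results are expressed through
$$\ell(x,y)=\inf_{\tau\ge1/D}\sqrt{\Big(w_x(\tau)+\frac1{D\tau}\Big)\Big(w_y(\tau)+\frac1{D\tau}\Big)}.\tag{2}$$

**Definition 1.** The model is *regular* if the following hold.

- $\mathcal X\subset\mathbb R^p$, and $S$ is convex with nonempty interior.
- $F$ dominates a positive multiple of Lebesgue measure on $S$.
- There is an open set $O\subset\mathbb R^p$ with $S\subset O\subset\mathcal X$ such that $\kappa$ is real analytic on $O\times O$ and $\Phi$ is injective on $O$.

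The last condition holds for the exponential, Gaussian, binomial and inverse multiquadric kernels listed by Tang, Park and Priebe (2013), scaled into $[0,1]$. The definition places no condition on $x$ or $y$.

For lower bounds we use the following construction. Let $\phi'_x,\phi'_y$ be vectors of norm at most one in a Hilbert space containing $\mathcal H$. Suppose their inner products with each other and with all $\Phi(u)$, $u\in S$, are nonnegative. Adjoining to $S$ two isolated points with these feature vectors gives another model with the same in-sample graph. The Kullback–Leibler divergence of its data from the original data is at most
$$D\sum_{z\in\{x,y\}}\int\frac{(\langle\phi'_z,\Phi(u)\rangle-\kappa(z,u))^2}{\kappa(z,u)(1-\rho\kappa(z,u))}\,dF(u),\tag{3}$$
even if the $X_i$ are observed. This follows by bounding each Bernoulli divergence by the $\chi^2$ divergence.

For operators, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm and $\preceq$ the semidefinite order. The positive constants $c,C$ may change from line to line and do not depend on $n$.

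## 3 Out-of-support extension

The idea behind Algorithm 1 is that the feature vector of a vertex has length at most one. If its embedded part already has length nearly one, little can be missing, and the missing parts of $x$ and $y$ cannot contribute much to $\kappa(x,y)$.

### 3.1 An error bound for the Nyström approximation

The centre $\langle t_x,t_y\rangle$ is an entry of a truncated Nyström approximation with sketching matrix $\mathbf Q$ (Gittens and Mahoney, 2016). Its error has the following deterministic bound.

**Proposition 1.** *Suppose that some bounded linear map $V:\mathcal H\to\mathbb R^L$ satisfies*
$$\|\mathbf M-VV^*\|\le\delta,\qquad\|b_z-V\Phi(z)\|^2\le\delta\quad(z\in\{x,y\}).\tag{4}$$
*Then $|\kappa(x,y)-\langle t_x,t_y\rangle|\le\Delta_d$ for every $d$ in Step 4.*

*Proof.* Let $\mathbf G=(\mathbf Z_d^\dagger)^T\mathbf Z_d^\dagger$, $a_z=\mathbf Gb_z$ and $r_z=\Phi(z)-V^*a_z$. Then $s_z=\sqrt\delta\|a_z\|$. Since $\mathbf{GMG}=\mathbf G$, each of $a_x^Tb_y$, $a_y^Tb_x$ and $a_x^T\mathbf Ma_y$ equals $\langle t_x,t_y\rangle$. By (4),
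$$\langle r_x,r_y\rangle=\kappa(x,y)-a_x^TV\Phi(y)-a_y^TV\Phi(x)+a_x^TVV^*a_y$$
differs from $\kappa(x,y)-\langle t_x,t_y\rangle$ by at most $s_x+s_y+s_xs_y$. The same calculation with both indices equal to $z$, together with $\kappa(z,z)\le1$, gives $\|r_z\|^2\le R_z$. Apply Cauchy–Schwarz to $\langle r_x,r_y\rangle$. ∎

### 3.2 Inference for the link probability

The following is our main result. It is proved in Appendix A.

**Theorem 1.**

*(a) The interval of Algorithm 1 is honest, for every $n$ and $L$.*

*(b) Suppose the model is regular and $L=\lceil\exp\sqrt{\log D}\rceil$. With probability tending to one, uniformly in $x,y\in\mathcal X$, the length of the interval is at most*
$$L^2\,\ell(x,y)=D^{o(1)}\ell(x,y).$$

*(c) Consider any model and any $c_0>0$ such that $\kappa(x,y)\ge c_0$, $\kappa(z,u)\ge c_0$ and $\rho\kappa(z,u)\le1-c_0$ for $z\in\{x,y\}$ and $u\in S$. Under this model, every honest interval has length at least*
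$$\alpha c_0\,\ell(x,y)/12$$
*with probability at least $1-3\alpha$. This remains true for procedures that are told $F$, the kernel on $S\times S$, and $X_1,\dots,X_n$.*

The two bounds concern the same model and the same pair of points. In a regular model, therefore, not knowing the in-sample positions and kernel costs at most a factor $D^{o(1)}$.

For comparison, we also bound the error of the usual extension. No eigengap is required.

**Theorem 2.** *For each $\eta\in(0,1)$ there is a constant $C$, depending only on $\eta$, with the following property. Let $n\ge C$ and $\tau\ge CD^{-1/2}$, and let $d$ be the number of eigenvalues of $\mathbf A$ above $D\tau$. For any model and any $x,y$, with probability at least $1-\eta$,*
$$\big|\rho^{-1}\langle T_n(x),T_n(y)\rangle-\kappa(x,y)\big|\le C\sqrt{(\omega_x(\tau)+\tau)(\omega_y(\tau)+\tau)}+C\tau\sqrt{N(\tau/4)}.$$

Suppose that the model is regular, $\kappa(x,x)=\kappa(y,y)=1$, and $\omega_z(\tau)=\tau^{h(z)+o(1)}$ with $1\ge h(x)\ge h(y)>0$. Then $N(\tau)$ is polylogarithmic by (10) below, and Theorem 2 gives the rate $D^{-(h(x)+h(y))/4+o(1)}$. On the other hand,
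$$\ell(x,y)=D^{-\frac{h(x)+h(y)}{2+2h(x)}+o(1)}.\tag{5}$$
To see this, evaluate (2) at $\tau_*=D^{-1/(1+h(x))}$. The product in (2) is at least $w_x(\tau_*)w_y(\tau_*)$ for larger $\tau$, and at least $w_y(\tau_*)/(D\tau_*)$ for smaller $\tau$.

The two exponents agree when $h(x)=1$, as is the case inside the support. Otherwise (5) is strictly better. The next result shows that this gain comes from the geometry of $S$: in general, Theorem 2 is sharp.

**Proposition 2.** *For each $h\in(0,1)$ there is a model with $x=y$, $\kappa(x,x)=1$, $\omega_x(\tau)\asymp\tau^h$ and $N(\tau)=O(\log(1/\tau))$ as $\tau\to0$, in which every honest interval has length at least $cD^{-h/2}$ with probability at least $1-3\alpha$.*

*Proof.* Let $F$ be uniform on $S=\{\pm1\}^{\mathbb N}$ and put $\lambda_j=8^{-j}$. Give $u\in S$ the feature vector $(2^{-1/2},\sqrt{\lambda_1}u_1,\sqrt{\lambda_2}u_2,\dots)$. Give $x$ the vector $(\sqrt3/2,v_1,v_2,\dots)$, where $v_j\propto\lambda_j^{h/2}$ and $\sum_jv_j^2=1/4$. Then $\Sigma=\mathrm{diag}(1/2,\lambda_1,\lambda_2,\dots)$, and summing geometric series gives the claims about $\omega_x$ and $N$. All kernel values involving a point of $S$ lie in $[0.3,0.9]$, also after a coordinate $j\ge1$ is deleted or has its sign changed.

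Choose $j$ with $t/8<\lambda_j\sqrt D\le t$, where $t$ is a small constant. Changing the sign of $v_j$ for the second new vertex changes $\kappa(x,y)$ by $2v_j^2\asymp D^{-h/2}$. We compare each of these two models with the one in which coordinate $j$ is deleted, conditionally on all other coordinates of the $X_i$. The second moment of the likelihood ratio is
$$\mathbb E\prod_{i<k}(1+p_{ik}\sigma_i\sigma_k)\prod_i(1+p_i\sigma_i)(1+p_i'\sigma_i).$$
Here the $\sigma_i$ are independent uniform signs, $0\le p_{ik}\le C\rho\lambda_j^2\le Ct^2/n$, and $0\le p_i,p_i'\le C\rho\lambda_j\le Ct/\sqrt n$. Every monomial in the signs has nonnegative mean, so we may replace the coefficients by their upper bounds. The result is at most $\mathbb E\exp(Ct^2W^2+2CtW)$, where $W=n^{-1/2}\sum_i\sigma_i$.

Since $W$ is sub-Gaussian, this bound tends to one as $t\to0$, uniformly in $n$. For small $t$ the two models are thus within total variation distance $\alpha$. An honest interval then contains both values of $\kappa(x,y)$ with probability at least $1-3\alpha$. ∎

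## 4 Examples

Universal kernels suffice for consistent vertex classification, but not for extrapolation. The kernel $e^{-|u-v|}$ is universal. If $S=[0,1]$ and $x>1$, however, then $\Phi(x)-e^{-(x-1)}\Phi(1)$ vanishes on $S$, so $\omega_x\ge1-e^{-2(x-1)}$. By Theorem 1(c), no honest interval shrinks when $x,y>1$. Analytic kernels behave differently.

### 4.1 Polynomial rates and harmonic measure

**Theorem 3.** *Suppose the model is regular.*

*(a) If $O$ is convex, then for each $x\in O$ there is an $h>0$ with $\omega_x(\tau)\le\tau^h$ for small $\tau$.*

*(b) Let $\mathcal X=\mathbb R$ and $\kappa(u,v)=(1+(u-v)^2)^{-\beta}$ with $\beta>1/2$. For $x\notin S$, let $h(x)\in(0,1)$ be the probability that planar Brownian motion started at $x$ hits $S$ before leaving the strip $|\operatorname{Im}z|<1/2$. Then $\omega_x(\tau)=\tau^{h(x)+o(1)}$. Hence for $x,y\notin S$ with $h(x)\ge h(y)$, the optimal length of an honest interval is (5).*

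*Proof.* Let $f$ satisfy the constraint in (1). Then $\|f\|\le1$, and Lemma A.2 gives $\sup_S|f|\le\tau^{1/2-o(1)}$. We use the two-constants theorem (Ransford, 1995, §4.3). If a holomorphic function is bounded by $C$ on a domain and by $\epsilon\le C$ on a segment in it, then its modulus at $x$ is at most $\epsilon^hC^{1-h}$, where $h$ is the harmonic measure of the segment seen from $x$.

(a) Restrict $f$ to the segment from an interior point of $S$ to $x$. By (8), the restriction extends holomorphically to a fixed complex neighbourhood of the segment and is bounded by $C$ there. The part of the segment in $S$ has positive harmonic measure.

(b) Let $\Omega_r=\{|\operatorname{Im}z|<r\}$, and define $h_r$ like $h$ with this strip. By the maximum principle, $0\le h_{r'}-h_r\le1-r/r'$ on $\Omega_r$ for $r<r'$. So $h_r(x)$ is continuous in $r$.

The spectral density $\hat\kappa$ is positive and continuous, with $\hat\kappa(t)\asymp|t|^{\beta-1}e^{-|t|}$ at infinity, and $\|f\|^2=c\int|\hat f|^2/\hat\kappa$ (Wendland, 2005, Theorems 6.13 and 10.12). For $r<1/2$, Fourier inversion therefore extends $f$ to $\Omega_r$ with $|f|\le C_r$. The two-constants theorem gives $\omega_x(\tau)\le\tau^{h_r(x)-o(1)}$.

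Now let $r>1/2$. The Green function of $\Omega_r$ with real pole $u$ is
$$G(z,u)=-\log|\tanh(\pi(z-u)/4r)|.$$
The Green equilibrium measure of $S$ is a probability measure $\sigma$ on $S$ with $\int G(z,u)\,d\sigma(u)=v\,h_r(z)$, where $v>0$ and $h_r=1$ on $S$ (Saff and Totik, 1997, §II.5). Choose $u_1,u_2,\ldots\in S$ whose empirical measures converge weakly to $\sigma$, and put
$$f_k(z)=e^{-z^2}\prod_{i\le k}\tanh\big(\pi(z-u_i)/4r\big).$$
The product is bounded by one on $\Omega_r$. By Plancherel's theorem on horizontal lines, $\|f_k\|^2\le C\int|\hat f_k|^2e^{2r|t|}dt\le C_r$. Continuity of $G(x,\cdot)$ on $S$ gives $|f_k(x)|=e^{-kvh_r(x)+o(k)}$. Lower semicontinuity of $G$ on $S\times S$ gives $\sup_S|f_k|\le e^{-kv+o(k)}$. With $k=\lceil\log(1/\tau)/2v\rceil$, (1) yields
$$\omega_x(\tau)\ge\frac{\tau f_k(x)^2}{\|f_k\|_2^2+\tau\|f_k\|^2}\ge\tau^{h_r(x)+o(1)}.$$
Let $r\to1/2$ from both sides. The last claim follows from Theorem 1. ∎

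### 4.2 The horizon of the Gaussian kernel

Let $\kappa(u,v)=\exp(-|u-v|^2/2)$ on $\mathbb R^p$, let the model be regular, and put
$$\Lambda=\frac{\log D}{\log\log D}.$$
For fixed $x,y$, Lemma 1 below and (5) give $\ell(x,y)=D^{-1/2+o(1)}$. Extrapolation over any fixed distance thus has the same exponent as interpolation. We therefore let the points move with $n$.

**Theorem 4.** *Suppose that $|x|^2/\Lambda\to\gamma$ and $|y|^2/\Lambda\to\gamma$, where $0\le\gamma<\infty$.*

*(a) If $\gamma<1$, the length of the interval in Theorem 1(b) tends to zero in probability.*

*(b) If $\gamma>1$, then for every $\epsilon\in(0,1)$, every honest interval has length at least $1-\epsilon$ with probability at least $1-2\alpha-o(1)$.*

*(c) If $\gamma<1/2$, the error of the usual extension in Theorem 2 with $\tau=D^{-1/2}\log D$ tends to zero in probability. If $\gamma>1/2$, then $\rho^{-1}\langle T_n(x),T_n(y)\rangle\to0$ in probability for every choice $d=d(\mathbf A)\le d_n$ with $d_n=o(D)$, even if $\kappa(x,y)=1$.*

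The failure is not caused by a lack of edges. For every finite $\gamma$, each new vertex has $D^{1-o(1)}$ in-sample neighbours in expectation.

**Lemma 1.** *For fixed $x$, $\omega_x(\tau)=\tau^{1+o(1)}$. If $|x|^2/\Lambda\to\gamma$ and $\sigma>0$ is fixed, then $\omega_x(D^{-\sigma})\le e^{-c\Lambda}$ for large $n$ when $\gamma<\sigma$, and $\omega_x(D^{-\sigma})\to1$ when $\gamma>\sigma$.*

*Proof.* The functions $e_\nu(u)=e^{-|u|^2/2}u^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$, form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, §4.4). Write $f=f_{<j}+f_{\ge j}$ according to the degree $|\nu|$. If $P_u$ is Poisson with mean $|u|^2$, then
$$\|\Phi(u)_{\ge j}\|^2=\mathbb P(P_u\ge j)\le|u|^{2j}/j!.$$
Let $k=\lceil\log(1/\tau)/\log\log(1/\tau)\rceil$ and $j=\lceil\theta k\rceil$ with $\theta>0$ fixed. Stirling's formula gives $j!=\tau^{-\theta+o(1)}$, while $C^k=\tau^{o(1)}$. Hence, uniformly for $u$ in a bounded set,
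$$f_{\ge j}(u)^2\le\tau^{\theta+o(1)}\|f\|^2.\tag{6}$$

Let $f$ satisfy the constraint in (1). By (6) with $\theta=1$, $\|f_{<k}\|_2^2\le\tau^{1+o(1)}$. Write $f_{<k}=e^{-|u|^2/2}\sum_\nu c_\nu u^\nu$. Expansion in Legendre polynomials shows that the coefficients of a polynomial of degree below $k$ are at most $C^k$ times its $L^2$ norm on a fixed cube in $S$. So $c_\nu^2\le\tau^{1+o(1)}$. For fixed $x$, this and (6) give $f(x)^2\le\tau^{1+o(1)}$. Since $\omega_x=w_x\ge\tau/(1+\tau)$, the first claim follows.

Now take $\tau=D^{-\sigma}$, so that $k\sim\sigma\Lambda$. If $\gamma/\sigma<\theta<1$, then $\|f_{<j}\|^2=\sum_{|\nu|<j}c_\nu^2\nu!\le\tau^{1-\theta+o(1)}$. Also $f_{\ge j}(x)^2\le\mathbb P(P_x\ge j)\le e^{-c\Lambda}$ by Chernoff's bound. This proves the second claim.

If $1<\theta<\gamma/\sigma$, we use that $\Sigma(\Sigma+\tau)^{-1}$ is bounded both by the identity and by $\Sigma/\tau$. With (6),
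$$1-\omega_x(\tau)=\langle\Phi(x),\Sigma(\Sigma+\tau)^{-1}\Phi(x)\rangle\le2\,\mathbb P(P_x<j)+2\tau^{-1}\|\Phi(x)_{\ge j}\|_2^2\to0.\qquad∎$$

*Proof of Theorem 4.* For (a), take $\gamma<\sigma<1$. Then $\ell(x,y)\le e^{-c\Lambda}+D^{\sigma-1}=o(L^{-2})$, and Theorem 1(b) applies. The first half of (c) follows from Theorem 2, Lemma 1 with $\gamma<\sigma<1/2$, and the monotonicity of $\omega_z$.

For the remaining claims take $\tau=D^{-\sigma}$ with $\sigma<\gamma$, and split $\Phi(z)=\psi_z+g_z$ with $g_z=\tau(\Sigma+\tau)^{-1}\Phi(z)$. By the spectral theorem and Lemma 1,
$$\|\psi_z\|^2\le1-\omega_z(\tau)\to0,\qquad\|g_z\|\le1,\qquad\|g_z\|_2^2\le D^{-\sigma}.\tag{7}$$

For (b), take $1<\sigma<\gamma$. Lemma A.2 gives $\sup_S|g_z|\le D^{-\sigma/2+o(1)}$. Uniformly on $S$, $\kappa(z,u)$ tends to zero and equals $D^{-o(1)}$. So $\psi_z\ge0$ on $S$ for large $n$. Given $t\in(0,1)$, add to both $\psi_x$ and $\psi_y$ the same vector, orthogonal to $\mathcal H$ and of squared length $t-\langle\psi_x,\psi_y\rangle$. For large $n$ this defines a model as in §2 in which the target equals $t$.

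The law of the data in this model does not depend on $t$. Under it, an honest interval contains both $\epsilon/2$ and $1-\epsilon/2$ with probability at least $1-2\alpha$. By (3), its divergence from the true law is at most $D^{1-\sigma+o(1)}\to0$. This proves (b).

For the second half of (c), take $1/2<\sigma<\gamma$. Let $Vf=n^{-1/2}(f(X_i))_{i\le n}$, and let $\mathbf E=\mathbf A/D-VV^*$ have eigenvalues $e_1\ge\dots\ge e_n$. Then $\operatorname{tr}\mathbf E=-1$. With probability tending to one, $\|\mathbf E\|\le CD^{-1/2}$ by (11), and $\|\mathbf E\|_{HS}^2\ge cn/D$. The latter follows from Chebyshev's inequality, since $\sum_{i\ne k}(\mathbf A_{ik}-\rho\kappa(X_i,X_k))^2$ has mean at least $cn^2\rho$ and variance $O(n^3\rho^2+n^2\rho)$. Thus
$$d_n\|\mathbf E\|+n\,e_{d_n}^+\ \ge\ \sum_ie_i^+\ \ge\ \tfrac12\big(\|\mathbf E\|_{HS}^2/\|\mathbf E\|-1\big)\ \ge\ cnD^{-1/2}.$$
Since $d_n=o(n)$, we get $e_{d_n}\ge cD^{-1/2}$.

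Let $\mathbf G$ invert $\mathbf A/D$ on its top $d$ eigenvectors and vanish on the others. Since $\mathbf A/D\succeq\mathbf E$, we have $\|\mathbf G\|\le C\sqrt D$, and so $\|\mathbf G^{1/2}V\|^2\le1+\|\mathbf G\|\|\mathbf E\|\le C$. By (7) and $\mathbb E\|Vg_z\|^2=\|g_z\|_2^2$,
$$\|\mathbf G^{1/2}V\Phi(z)\|\le C\|\psi_z\|+CD^{1/4}\|Vg_z\|\to0\quad\text{in probability}.$$
By (12), the conditional mean of the estimate tends to zero in probability, and its conditional variance is $o_P(1)+O(d_n/D)$. ∎

## 5 Conclusions

Out-of-sample extension can reach well beyond the support of the sample, without knowledge of the kernel, and it can certify its own accuracy. In regular models the attainable accuracy is $\ell(x,y)$, and merging vertices before embedding attains it.

The results have the following limits. The bounds of Theorem 1 differ by a factor $D^{o(1)}$. The certificate uses positive definiteness and the normalization $\kappa\le1$, so $\rho$ must be known. If $\kappa(x,x)$ and $\kappa(y,y)$ are both below one, then $\ell(x,y)$ does not tend to zero, although the estimate of Theorem 2 may still be consistent. The lower bounds for intervals concern procedures that are honest over all positive definite kernels, and do not apply to a statistician who knows that the kernel is Gaussian. For the inverse multiquadric kernel we have proved only an upper bound on the error of the usual extension. Finally, Theorem 4 is asymptotic on a slowly growing scale, and we have not studied it numerically.

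## Appendix A: Proofs of Theorems 1 and 2

We first show that a truncated inverse recovers inner products in $\mathcal H$ up to an error governed by $\omega$, provided the threshold exceeds the noise and the sample represents $\Sigma$ above the threshold. This gives Theorem 2. We then show that merging lowers the noise to $D^{-1+o(1)}$ and, in a regular model, still represents $\Sigma$ at that scale. The lower bound comes last.

**Lemma A.1.** *Let $V:\mathcal H\to\mathbb R^k$ be bounded and $\mathbf M$ symmetric, with*
$$\|\mathbf M-VV^*\|\le\tau/2,\qquad\Sigma+\tau\preceq2(V^*V+\tau).$$
*Let $\mathbf G$ invert $\mathbf M$ on the eigenvectors with eigenvalue above $\tau$ and vanish on the others. Then for $g,g'\in\mathcal H$,*
$$\|\mathbf GVg\|\le4\sqrt{\omega_g(\tau)/\tau},\qquad|\langle Vg,\mathbf GVg'\rangle-\langle g,g'\rangle|\le18\sqrt{\omega_g(\tau)\omega_{g'}(\tau)}.$$

*Proof.* Put $\mathbf K=VV^*$, $a=(\mathbf K+\tau)^{-1}Vg$ and $r=g-V^*a=\tau(V^*V+\tau)^{-1}g$. Define $a',r'$ similarly from $g'$. Then $Vr=\tau a$. Since inversion reverses the semidefinite order,
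$$\tau\|a\|^2+\|r\|^2=\langle g,r\rangle\le2\omega_g(\tau).$$
We have $Vg=(\mathbf M+\mathbf B)a$, where $\mathbf B=\mathbf K+\tau-\mathbf M$ has norm at most $3\tau/2$. The matrix $\mathbf{GM}$ is an orthogonal projection and $\|\mathbf G\|\le1/\tau$. So $\|\mathbf GVg\|\le\frac52\|a\|$, which gives the first bound.

The discarded eigenvalues of $\mathbf M$ lie in $[-\tau/2,\tau]$, so $\|\mathbf{MGM}-\mathbf M\|\le\tau$. Expanding the product gives $\|(\mathbf M+\mathbf B)\mathbf G(\mathbf M+\mathbf B)-\mathbf K\|\le7\tau$. Also
$$\langle g,g'\rangle=a^T\mathbf Ka'+2\tau a^Ta'+\langle r,r'\rangle .$$
The error is thus at most $9\tau\|a\|\|a'\|+\|r\|\|r'\|$, and Cauchy–Schwarz finishes the proof. ∎

In a regular model, analyticity gives the following on each compact subset of $O$ (Steinwart and Christmann, 2008, Corollary 4.36):
$$|\partial^\nu f(u)|\le\big(\partial_u^\nu\partial_v^\nu\kappa(u,v)|_{v=u}\big)^{1/2}\|f\|\le C^{|\nu|+1}\nu!\,\|f\|.\tag{8}$$
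The analytic function $\|\Phi(u)-\Phi(v)\|^2$ vanishes only on the diagonal of $O\times O$. By the inequality of Łojasiewicz (1959), on a compact set it dominates a multiple of a power of the distance to its zero set. So for some $q\ge1$,
$$c|u-v|^q\le\|\Phi(u)-\Phi(v)\|\le C|u-v|\qquad(u,v\in S).\tag{9}$$

**Lemma A.2.** *In a regular model, for $f\in\mathcal H$ and $0<t\le1/2$,*
$$\|f\|_*:=\sup_S(|f|+|\nabla f|)\le C\log^{p+2}(1/t)\,\big(\|f\|_2+t\|f\|\big).$$

*Proof.* For $u\in S$ let $S_u=u+\theta(S-u)\subset S$, a translate of $\theta S$. Let $P$ be the Taylor polynomial of $f$ at $u$ of degree $k=\lceil\log_2(1/t)\rceil$. By (8), we can fix $\theta\in(0,1)$, independently of $u$, $f$ and $k$, so that $|f-P|\le C2^{-k}\|f\|$ on $S_u$.

Markov's inequality for a convex body (Wilhelmsen, 1974) states that $\sup_{S_u}|\nabla P|\le Ck^2\sup_{S_u}|P|$. Hence $|P|$ is at least half its maximum on a copy of $S_u$ shrunk by the factor $c/k^2$ about a maximum point. It follows that
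$$\sup_{S_u}|P|\le Ck^p\Big(\int_{S_u}P(v)^2\,dv\Big)^{1/2}\le Ck^p(\|f\|_2+t\|f\|).$$
Finally, $f(u)=P(u)$ and $\nabla f(u)=\nabla P(u)$. ∎

Take $t=\sqrt\tau$ and use (1), together with $N(\tau)\le2\operatorname{tr}\Sigma(\Sigma+\tau)^{-1}=2\tau^{-1}\int\omega_u(\tau)\,dF(u)$. For a regular model and $\tau\le1/4$ this gives
$$\sup_{u\in S}\omega_u(\tau)\le C\tau\log^{2p+4}(1/\tau),\qquad N(\tau)\le C\log^{2p+4}(1/\tau).\tag{10}$$

*Proof of Theorem 2.* Let $Vf=n^{-1/2}(f(X_i))_{i\le n}$ and $\mathbf M=\mathbf A/D$. Theorem 5.2 of Lei and Rinaldo (2015) states that a graph with independent edges of probability at most $D/n$, where $D\ge c\log n$, has $\|\mathbf A-\mathbb E\mathbf A\|\le C\sqrt D$ with probability at least $1-1/n$. Apply it given the $X_i$. The missing diagonal contributes at most $1/n$ to $\|\mathbf M-VV^*\|$, so
$$\mathbb P\big(\|\mathbf M-VV^*\|\le CD^{-1/2}\big)\ge1-1/n.\tag{11}$$
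Also $\mathbb E\|V^*V-\Sigma\|_{HS}^2\le1/n$. If the constant in the theorem is large, then with probability at least $1-\eta/2$ we have $\|\mathbf M-VV^*\|\le\tau/2$ and $\|V^*V-\Sigma\|\le\tau/4$. On this event Lemma A.1 applies, and $d\le N(\tau/4)$ by Weyl's inequality.

Write $\xi_z/(\rho\sqrt n)=k_z+\zeta_z$ with $k_z=V\Phi(z)$. Given $\mathbf A$ and the $X_i$, the vectors $\zeta_x,\zeta_y$ are independent and centred, with covariances of norm at most $1/D$. The estimate equals $(k_x+\zeta_x)^T\mathbf G(k_y+\zeta_y)$. Conditionally, it therefore has
$$\text{mean }k_x^T\mathbf Gk_y,\qquad\text{variance at most }\frac{\|\mathbf Gk_x\|^2+\|\mathbf Gk_y\|^2}{D}+\frac{d\|\mathbf G\|^2}{D^2}.\tag{12}$$
This holds for any choice of $d$ based on $\mathbf A$. By Lemma A.1 and $D\tau^2\ge1$, the bias is at most $18\sqrt{\omega_x\omega_y}$ and the variance is at most $16\tau(\omega_x+\omega_y)+d\tau^2$. Apply Chebyshev's inequality. ∎

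From now on, $\mathbf M$, $\mathbf Q$ and $b_z$ are those of Algorithm 1, and
$$Vf=m^{-1/2}\mathbf Q^T(f(X_i))_{i\in J}.$$

*Proof of Theorem 1(a).* Condition on the $X_i$ and on $\mathbf A_{I,I}$ and $\mathbf A_{I,J}$. This fixes $\mathbf Q$, whose columns are orthonormal, and leaves the edges used in Step 3 independent.

The vector $b_z$ has mean $V\Phi(z)$, and $\mathbb E\|b_z-V\Phi(z)\|^2\le L/(m\rho)=\alpha\delta/4$. The mean of $\mathbf M$ is
$$VV^*-m^{-1}\mathbf Q^T\mathrm{diag}(\kappa(X_i,X_i))\mathbf Q,$$
which is within $1/m\le\delta/4$ of $VV^*$. Each entry of $\mathbf Q^T\mathbf A_{J,J}\mathbf Q$ has variance at most $2\rho$, so $\mathbb E\|\mathbf M-\mathbb E\mathbf M\|_{HS}^2\le2(\alpha\delta/4)^2$. By Markov's inequality, (4) fails with probability at most $\alpha/4+\alpha/4+2\alpha^2/9\le\alpha$. Proposition 1 covers all $d$ at once. ∎

The next lemma shows that merging loses at most a constant factor in every direction of $\mathcal H$, far below the scale $D^{-1/2}$.

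**Lemma A.3.** *Under the hypotheses of Theorem 1(b), with probability tending to one, $\Sigma+\tau\preceq2(V^*V+\tau)$ for all $\tau\ge D^{-2}$.*

*Proof.* We first show that the cells are small on average. Apply the proof of Theorem 2 to the graph on $I$ with $\tau_0=(m\rho)^{-1/4}$, and call the resulting operators $V_0$ and $\mathbf G_0$. With probability tending to one, Lemma A.1 applies and $\operatorname{tr}\mathbf G_0\le4/\tau_0^2$. We work on this event, which depends only on the graph and positions in $I$.

For $i\in J$ write $\mathbf A_{I,i}/(\rho\sqrt m)=V_0\Phi(X_i)+\zeta_i$ and put $\epsilon_i=\|\mathbf G_0^{1/2}\zeta_i\|$. Its conditional second moment is at most $\operatorname{tr}\mathbf G_0/(m\rho)\le CD^{-1/2}$. Use Lemma A.1 with $g=g'=\Phi(X_i)-\Phi(X_j)$, for which $\omega_g\le4\sup_S\omega_u$. By (10), for large $n$,
$$\Big|\rho^{-1/2}\|Y_i-Y_j\|-\|\Phi(X_i)-\Phi(X_j)\|\Big|\le D^{-1/9}+\epsilon_i+\epsilon_j.$$
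The definition of $c(i)$ and (9) then give
$$\|\Phi(X_i)-\Phi(X_{c(i)})\|\le C\min_{c\le L}|X_i-X_c|+2D^{-1/9}+2\epsilon_i+2\max_{c\le L}\epsilon_c.$$

Cover $S$ by $O(t^{-p})$ disjoint cubes $B$ of side $t$. For $i>L$, the cube of $X_i$ contains none of $X_1,\dots,X_L$ with probability $\sum_BF(B)(1-F(B))^L\le Ct^{-p}/L$. Taking $t=L^{-1/(p+1)}$ shows that the minimum above has mean $O(L^{-1/(p+1)})$. The maximum has mean $O(L^{1/2}D^{-1/4})$, which is smaller. By (9) and Jensen's inequality,
$$e_n:=\frac1m\sum_{i\in J}|X_i-X_{c(i)}|=O_P\big(L^{-1/(q(p+1))}\big).$$
Let $W_n$ be the Wasserstein-1 distance between $F$ and the empirical law of $(X_i)_{i\in J}$. The same covering gives $\mathbb EW_n\le Ct+C(t^{-p}/m)^{1/2}$, so $W_n=O_P(m^{-1/(p+2)})$.

Now $\mathbf{QQ}^T$ projects onto the vectors that are constant on cells, and $(f(X_{c(i)}))_i$ is such a vector. Thus for every $f\in\mathcal H$,
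$$\|Vf\|^2\ge\frac1m\sum_{i\in J}f(X_i)^2-\frac1m\sum_{i\in J}\big(f(X_i)-f(X_{c(i)})\big)^2\ge\|f\|_2^2-C(W_n+e_n)\|f\|_*^2.$$
Apply Lemma A.2 with $t=1/D$. Since $(W_n+e_n)\log^{2p+4}D\to0$ in probability, with probability tending to one the last term is at most $\frac12(\|f\|_2^2+D^{-2}\|f\|^2)$ for all $f$. This is the claim for $\tau=D^{-2}$, and the claim for larger $\tau$ follows. ∎

*Proof of Theorem 1(b).* Put $\delta'=\delta\log D$. By the proof of (a) at level $\alpha/\log D$, the bounds (4) hold with $\delta'$ in place of $\delta$ with probability at least $1-\alpha/\log D$. Intersect this event with that of Lemma A.3, which does not involve $x$ or $y$.

Let $\tau\ge2\delta'$ and $\theta=\delta'/\tau\le1/2$, and let $d$ count the eigenvalues of $\mathbf M$ above $\tau$. With $\omega_z$ and $w_z$ evaluated at $\tau$, Lemma A.1 gives
$$s_z\le\sqrt{\delta'}\,\|\mathbf Gb_z\|\le4\sqrt{\theta\omega_z}+\theta\le5\sqrt{\theta(w_z+\theta)}$$
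and
$$\|t_z\|^2=b_z^T\mathbf Gb_z\ge\kappa(z,z)-18\omega_z-8\sqrt{\theta\omega_z}.$$
Hence $R_z\le C(w_z+\theta)$ and $\Delta_d\le C\sqrt{(w_x+\theta)(w_y+\theta)}$, with an absolute constant $C$.

Given $\tau_1\ge1/D$, take $\tau=2\delta'D\tau_1$. Then $\theta=1/(2D\tau_1)$. Since $2\delta'D\ge1$ and $w_z(\tau)/\tau$ is non-increasing, $w_z(\tau)\le2\delta'Dw_z(\tau_1)$. Taking the infimum over $\tau_1$ gives $\min_d\Delta_d\le C\delta'D\,\ell(x,y)$. Finally, $\delta'D=O(L\log D)=o(L^2)$. ∎

*Proof of Theorem 1(c).* We use the two-point argument for confidence intervals (Low, 1997). The difficulty is to move the feature vector of $x$ without leaving the unit ball.

Adjoin orthonormal vectors $e_x,e_y$ to $\mathcal H$, extend $\Sigma$ by zero, and put $\phi_z=\Phi(z)+\sqrt{1-\kappa(z,z)}\,e_z$. These unit vectors give the same law of the data, and $\langle\phi_x,\phi_y\rangle=\kappa(x,y)$. With $\Gamma=\tau(\Sigma+\tau)^{-1}$ we have
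$$\langle\phi_z,\Gamma\phi_z\rangle=w_z(\tau),\qquad\Gamma^2\preceq\Gamma,\qquad\Gamma\Sigma\Gamma\preceq\tau\Gamma.$$

By continuity we may choose $\tau$ with $D\tau\min\{w_x(\tau),w_y(\tau)\}=1$. Then $\tau\ge1/D$. Assume without loss of generality that $w_x\le w_y$ at this $\tau$. By (2), $\ell(x,y)\le2\sqrt{w_xw_y}$. Let $s=\alpha c_0/6$ and
$$g_\pm=s\Big(-2\Gamma\phi_x\pm\sqrt{w_x/w_y}\;\Gamma\phi_y\Big).$$
The relations above and Cauchy–Schwarz give
$$\langle\phi_x,g_\pm\rangle\le-sw_x,\qquad\|g_\pm\|^2\le9s^2w_x,\qquad\langle g_\pm,\Sigma g_\pm\rangle\le9s^2\tau w_x=9s^2/D.$$
Thus $\|\phi_x+g_\pm\|^2\le1-2sw_x+9s^2w_x\le1$. Since $\|g_\pm\|\le c_0$, the inner products of $\phi_x+g_\pm$ with $\phi_y$ and with every $\Phi(u)$, $u\in S$, are nonnegative. Each pair $(\phi_x+g_\pm,\phi_y)$ therefore defines a model as in §2. By (3), its divergence from the true model is at most $9s^2/c_0^2=\alpha^2/4$. By Pinsker's inequality, the total variation distance is at most $\alpha$.

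Since $\langle g_+-g_-,\phi_y\rangle=2s\sqrt{w_xw_y}$, the target in one of the two models differs from $\kappa(x,y)$ by at least
$$s\sqrt{w_xw_y}\ge\alpha c_0\,\ell(x,y)/12 .$$
Under the true model, an honest interval contains this value with probability at least $1-2\alpha$, and contains $\kappa(x,y)$ with probability at least $1-\alpha$. The two models share $F$ and the kernel on $S\times S$, and (3) allows the $X_i$ to be observed. This gives the last assertion. ∎

## References

- E. M. Airoldi, T. B. Costa and S. H. Chan. Stochastic blockmodel approximation of a graphon: theory and consistent estimation. *NIPS*, 2013.
- T. Cai, T. T. Cai and A. Zhang. Structured matrix completion with applications to genomic data integration. *J. Amer. Statist. Assoc.* 111, 2016.
- L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.
- M.-H. Descary and V. M. Panaretos. Recovering covariance from functional fragments. *Biometrika* 106, 2019.
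- A. Gittens and M. W. Mahoney. Revisiting the Nyström method for improved large-scale machine learning. *J. Mach. Learn. Res.* 17, 2016.
- Y. Grabovsky and N. Hovsepyan. Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. *Inverse Problems* 36, 2020.
- J. B. Kadane. Some statistical problems in merging data files. *Compendium of Tax Research*, 1978.
- J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43, 2015.
- K. Levin, F. Roosta, M. Tang, M. W. Mahoney and C. E. Priebe. Limit theorems for out-of-sample extensions of the adjacency and Laplacian spectral embeddings. *J. Mach. Learn. Res.* 22, 2021.
- S. Łojasiewicz. Sur le problème de la division. *Studia Math.* 18, 1959.
- M. G. Low. On nonparametric confidence intervals. *Ann. Statist.* 25, 1997.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
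- E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.
- M. Simchowitz, A. Gupta and K. Zhang. Tackling combinatorial distribution shift: a matrix completion perspective. arXiv:2307.06457, 2023.
- I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
- M. Tang and J. Cape. Eigenvector fluctuations and limit results for random graphs with infinite rank kernels. arXiv:2501.15725, 2025.
- M. Tang, Y. Park and C. E. Priebe. Out-of-sample extension for latent position graphs. arXiv:1305.4893, 2013.
- L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT* 60, 2020.
- K. G. Waghmare and V. M. Panaretos. The positive-definite completion problem. arXiv:2309.10143, 2023.
- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- D. R. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.
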